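# Twin Functional Data with Dominance and Epistasis: Conditions for Identifying and Estimating Narrow-Sense Heritability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functional twin models usually omit dominance and epistasis, because twin covariances confound them with additive and shared environmental effects. We give conditions under which twin data separate these effects without genotypes. Each curve is a sum of independent genetic, shared environmental and unique environmental terms. We assume random mating, linkage equilibrium and equal environments, and leave the environmental distributions unspecified apart from moment conditions. The genetic term is a Gaussian additive process plus a nonlinear part.

If the nonlinear part is any function of finitely many loci, the total genetic covariance is identified. The additive covariance is identified among models in which that function is one-to-one. Moments up to order three suffice if the nonlinear part is a finite hierarchical expansion in loci and polygenic scores, with effect curves linearly independent of each other and of the additive process. A convex program then estimates both covariances. Its error bound is polynomial in the number of effects and a moment parameter, for bounded interaction degree and allele frequencies bounded away from zero and one. It converges at the parametric rate when the additive process has finite rank. In contrast, for a scalar trait with $L$ loci, $\exp(cL^{1/6})$ twin pairs can fail to distinguish narrow-sense heritability near zero from heritability near one.

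**Keywords** Epistasis; Functional structural equation model; Identifiability; Narrow-sense heritability; Third moments.

## 1 Introduction

Twin studies infer genetic influence by comparing monozygotic (MZ) with dizygotic (DZ) pairs. Luo et al. (2019) extended this design to curves, such as diffusion profiles along white-matter tracts. Their functional structural equation model (FSEM) has Gaussian additive genetic, shared environmental and unique environmental processes. They estimate the additive covariance by twice the difference between the MZ and DZ cross-covariances. Risk and Zhu (2021) use the same three components for high-dimensional images.

Luo et al. begin with a model that includes dominance, and drop that term for lack of identifiability. The omission matters. By (3) below, each unit of dominance or epistatic variance adds between $5/4$ and $2$ units to the estimated additive variance. Zuk et al. (2012) called such inflation *phantom heritability* and proposed it as an explanation for the gap between twin and genomic estimates.

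We ask whether MZ and DZ pairs alone determine the additive covariance when dominance, epistasis and an unknown shared environment are all present. There are three obstacles.

First, two cross-covariances cannot in general determine three or more familial components (Keller and Coventry, 2005; Wang et al., 2011). The usual remedies require other relatives or genotypes (Visscher et al., 2006; Zuk et al., 2012). The recent bounds of Lei et al. (2026) on counterfactual heritability use the distribution of the phenotype given genetic and environmental factors.

Second, the shape of a distribution may reflect the environment as well as the genes. Fisher et al. (1932) used third moments to study dominance in crosses. Segregation analysis fits a major locus under Gaussian environments (Morton and MacLean, 1974). The closest earlier work is Ozaki et al. (2011), who use third moments to fit additive, dominance and both environmental effects to a scalar twin trait. They restrict the distributions of the latent factors and do not include epistasis.

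Third, a sum of many small genetic effects is nearly Gaussian. An identification theorem may therefore give no useful estimator.

Throughout we assume independent components, equal environments, random mating and linkage equilibrium. The environments need not be Gaussian, and their covariances are unrestricted. Our results are as follows.

- For a Gaussian additive process plus an arbitrary function of finitely many loci, the twin distributions determine broad-sense heritability. Among models in which the function is one-to-one, they also determine narrow-sense heritability (Theorem 1).
- Suppose that the interactions form a finite hierarchy, with effect curves linearly independent of each other and of the additive process. Then moments up to order three determine both heritabilities. This also covers polynomial interactions among polygenic scores (Theorem 2).
- For these hierarchical models, a convex program has a finite-sample error bound that is polynomial in the number of effects and a moment parameter. Its constants depend only on the interaction degree and the smallest allele frequency (Theorem 3).
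- For scalar traits, no sample size polynomial in the number of loci suffices in the worst case, even among identified models (Theorem 4).

Several tools are borrowed. Cancelling independent components through characteristic functions or cumulants appears in Kotlarski (1967) and Ge and Zou (2016). The operators that symmetrize a cubic form make up its center (Harrison, 1975). Maehara and Murota (2011) use approximate commutation for block diagonalization. Our lower bound uses moment matching, as in Wu and Yang (2020).

Section 2 gives the model and the estimator, Section 3 the theorems, and Section 4 three examples. Assumptions and proofs are in the appendices.

## 2 Methods

### 2.1 A Functional Twin Model with Dominance and Epistasis

Curves lie in a real separable Hilbert space $H$, such as $L^2[0,1]$, or $\mathbb R^{N_G}$ on a grid. A *trait* is a linear functional $\langle w,y\rangle$. We write $\Sigma(u,w)=\langle u,\Sigma w\rangle$. There are $n_1$ MZ pairs and $n_2$ DZ pairs, and $n=\min(n_1,n_2)$. We take the mean to have been removed. For twin $j=1,2$ of pair $i$,

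$$y_{ij}=G_{ij}+c_i+e_{ij},\qquad G_{ij}=a_{ij}+g(\xi_{ij}).\tag{1}$$

Here $c_i$ and $e_{ij}$ are the shared and unique environments, with covariances $\Sigma_c$ and $\Sigma_e$. Measurement error is part of $e_{ij}$. The process $a_{ij}$ is the Gaussian additive process of FSEM, with covariance $\Sigma_a$.

The vector $\xi=(\xi_1,\dots,\xi_L)$ consists of independent, standardized, unobserved genetic factors. Each is either a *locus*, meaning the allele count at a biallelic site, or a *score*, meaning a Gaussian additive polygenic value. Their number and the function $g$ are unknown. FSEM is the case of $g=0$ and Gaussian environments.

Let $\phi_{l,k}$ be the orthonormal polynomial of degree $k$ in $\xi_l$. At a locus $k\le2$, and $\phi_{l,2}$ is the dominance contrast. Put $\phi_\alpha=\prod_l\phi_{l,\alpha_l}$ and $|\alpha|=\sum_l\alpha_l$. As in Cockerham (1954), we write

$$g(\xi)=\sum_{\alpha\in\mathcal K}\phi_\alpha(\xi)\,b_\alpha ,\tag{2}$$

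where $\mathcal K$ is a set of $K<\infty$ nonzero multi-indices and the $b_\alpha\in H$ are *effect curves*. Every centered function of finitely many loci has this form. The targets are the total and additive genetic covariances

$$\Sigma_G=\Sigma_a+\sum_{\alpha}b_\alpha\otimes b_\alpha,\qquad \Sigma_A=\Sigma_a+\sum_{|\alpha|=1}b_\alpha\otimes b_\alpha .$$

Dividing $\Sigma_G(w,w)$ and $\Sigma_A(w,w)$ by $\operatorname{var}\langle w,y\rangle$ gives the broad-sense and narrow-sense heritabilities of a trait.

For $z\in\{\mathrm{MZ},\mathrm{DZ}\}$, let $M_z=E_z(y_{i1}\otimes y_{i2})$ and $\Theta_z=E_z(y_{i1}\otimes y_{i1}\otimes y_{i2})$. Define the twin contrasts

$$W=M_{\rm MZ}-M_{\rm DZ},\qquad \Theta=\Theta_{\rm MZ}-\Theta_{\rm DZ}.$$

Both environments cancel from them. Let $\rho_\alpha$ be the DZ correlation of $\phi_\alpha$. Lemma 1 in Appendix B gives

$$2W=\Sigma_A+2\sum_{|\alpha|\ge2}(1-\rho_\alpha)\,b_\alpha\otimes b_\alpha,\qquad 0\le\rho_\alpha\le\tfrac38\ \text{ for }|\alpha|\ge2.\tag{3}$$

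The FSEM estimator of the additive covariance targets $2W$.

### 2.2 Estimation Procedure

Under additive inheritance, $\Theta$ is symmetric in its three arguments. Interactions break the symmetry, because they decorrelate faster between DZ twins. We estimate the genetic covariance as the largest correction that restores symmetry.

Let $\widehat M_z$, $\widehat W$ and $\widehat\Theta$ be the sample moments, averaged over both orderings of each pair. Choose a penalty $\mu$ and a feature space $F\subset H$ of dimension $r\ge1$. For instance, $F$ may be spanned by leading eigenfunctions of $\widehat W$ computed from a separate subsample. We write $\|\cdot\|_{\rm F}$ for the Frobenius norm of a matrix or tensor.

- **Step (I).** Choose a basis $\hat u_1,\dots,\hat u_r$ of $F$ with $\widehat W(\hat u_j,\hat u_k)=\delta_{jk}$. Let $\widehat U:\mathbb R^r\to H$ have these columns, and form the matrices $\widehat\Theta_i=\{\widehat\Theta(\hat u_i,\hat u_j,\hat u_k)\}_{j,k}$.

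- **Step (II).** Over symmetric matrices, compute
$$\widehat X\in\arg\max_{0\preceq X\preceq2I}\{\operatorname{tr}X-\mu\widehat D(X)\},\qquad \widehat D(X)^2=\sum_{i=1}^r\|\widehat\Theta_iX-X\widehat\Theta_i^T\|_{\rm F}^2 .\tag{4}$$

- **Step (III).** With $\widehat B=\widehat W\widehat U$ and $\omega(x)=\min\{1,5(2-x)/2\}$, set
$$\widehat\Sigma_G=2\widehat W-\widehat B(2I-\widehat X)\widehat B^*,\quad \widehat\Sigma_A=2\widehat W-2\widehat B\,\omega(\widehat X)\widehat B^*,\quad \widehat\Sigma_c=\widehat M_{\rm MZ}-\widehat\Sigma_G .\tag{5}$$

Problem (4) is a semidefinite program of size polynomial in $r$. The procedure does not estimate loci, allele frequencies or the pattern of interactions. If $\widehat X=2I$, it returns the usual estimate $2\widehat W$.

## 3 Theoretical Properties

The assumptions are listed in Appendix A. In brief, (C1) is independence and equal environments, (C2) is the inheritance model, (C3) is hierarchy, and (C4) is linear independence of the effect curves.

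**Theorem 1.** *Consider all models satisfying (C1) and (C2) in which every factor is a locus. The number of loci, their linkage, $g$ and $\Sigma_a$ are arbitrary.*

*(i) The MZ and DZ distributions determine $\Sigma_a$ and the DZ joint law of $(g(\xi_{i1}),g(\xi_{i2}))$. Hence they determine $\Sigma_G$, $\Sigma_c$ and $\Sigma_e$.*

*(ii) Among those models in which $g$ is one-to-one on genotypes, they also determine $\Sigma_A$.*

Theorem 1 holds in every dimension, including one. The functions excluded in (ii) form a finite union of proper linear subspaces. Example 2 shows that some restriction is needed there.

The next two results use the functional nature of the data. Define the *leakage* of the additive process into $F$ by

$$\zeta(F)^2=\min\Big\{\sum_{\alpha\in\mathcal K}\Sigma_a(w_\alpha,w_\alpha):\ w_\alpha\in F,\ \langle w_\alpha,b_\beta\rangle=\delta_{\alpha\beta}\Big\}.$$

It is infinite if there are no such $w_\alpha$, and zero if $K=0$. When $W$ is positive definite on $F$, let $U$ and $D$ be the population versions of $\widehat U$ and $\widehat D$.

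Suppose that all allele frequencies lie in $[q_0,1-q_0]$ and that $|\alpha|\le d_0$ on $\mathcal K$. The positive constants $c_0,C_0,C$ in Theorems 2 and 3 depend only on $(q_0,d_0)$.

**Theorem 2.** *Suppose that (C1)–(C3) hold and $E\|y\|^3<\infty$.*

*(i) If $W$ is positive definite on $F$ and $\zeta(F)=0$, then $X_*=U^*\Sigma_GU$ is the greatest element, in the positive semidefinite order, of*
$$\{X:\ 0\preceq X\preceq2I,\ D(X)=0\}.$$

*(ii) Suppose also that (C4) holds. Let $F_r$ be spanned by $r$ leading eigenfunctions of $W$ with positive eigenvalues. Then $\zeta(F_r)=0$ if $W$ has rank $r$, and $\zeta(F_r)\to0$ if it has infinite rank. Among models satisfying (C1)–(C4) with finite third moments, the twin moments of order at most three determine $\Sigma_A$, $\Sigma_G$, $\Sigma_c$ and $\Sigma_e$.*

Order three cannot be lowered. Suppose that $K>0$ and that $\Sigma_c$ dominates a positive multiple of $\operatorname{cov}g$. Apply a small rotation to one additive and one nonadditive member of the family $(1-\rho_\alpha)^{1/2}b_\alpha$. This preserves $W$ and changes $\Sigma_A$. Absorbing the change in $\Sigma_G$ into $\Sigma_c$ preserves all second moments.

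**Theorem 3.** *Suppose that (C1)–(C3) hold and $E\|y\|^6<\infty$. Let $F$ be fixed, or chosen from independent data, with $W$ positive definite on $F$. Let $\mu\ge C_0\max(K,1)$ and $\eta\in(0,1)$, and put*

$$\kappa=(E\|U^*y\|^6)^{1/3},\qquad \varepsilon_n=K\zeta(F)+\sqrt{\frac{\kappa^3}{n\eta}} .$$

*If $\varepsilon_n\le c_0$, then for each $w\in H$, with probability at least $1-\eta$ given $F$, the procedure is well defined and*

$$\max_{s\in\{A,G,c\}}|\widehat\Sigma_s(w,w)-\Sigma_s(w,w)|\le C\mu\,\varepsilon_n\,\{E\langle w,y\rangle^4\}^{1/2}.$$

The environments enter this bound only through moments. If $\zeta(F)=0$, $\kappa=O(K)$ and $\mu\asymp K$, then $O(K^5)$ pairs give any fixed accuracy.

Suppose that (C4) holds and $\Sigma_a$ has finite rank, so that $W$ has finite rank $r$. Take for $F$ the leading $r$-dimensional eigenspace from an independent half of the sample. It converges in probability to the range of $W$. Thus $\kappa=O_p(1)$, and $H=F+\ker W$ with probability tending to one. Traits in $\ker W$ have no genetic part, so on this event $\zeta(F)=\zeta(F_r)=0$. The error is therefore $O_p(n^{-1/2})$.

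**Theorem 4.** *For every $\eta\in(0,1/2)$ there is $c>0$ such that the following holds for all large $L$. There are two scalar models satisfying (C1) and (C2), each with at most $L$ unlinked loci of frequency $1/2$, no epistasis, one-to-one $g$, $\Sigma_a=0$ and Gaussian environments, such that:*

*(i) their narrow-sense heritabilities are below $\eta$ and above $1-\eta$, respectively;*

*(ii) if $n_1,n_2\le\exp(cL^{1/6})$, the total variation distance between the laws of their samples is at most $\eta$.*

Thus the identification in Theorem 1 can be very unstable for a single trait. Example 3 shows that observing the same trait as part of a curve can remove the instability.

## 4 Examples

**Example 1.** Take $a=0$, one score $\xi$, and $g=\xi b_1+2^{-1/2}(\xi^2-1)b_2$. Choose $w_1,w_2$ with $\langle w_j,b_k\rangle=\delta_{jk}$. The trait $w_2$ has no additive variance, yet $2W(w_2,w_2)=3/2$. The third-order contrast reveals the interaction:

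$$\Theta(w_1,w_1,w_2)=\tfrac34\sqrt2,\qquad \Theta(w_1,w_2,w_1)=\tfrac12\sqrt2 .$$

The ratio is $(1-\rho_2)/(1-\rho_1)$, whatever the environments.

**Example 2.** Let $h_q=\pm1$ indicate homozygosity at a locus with allele frequency $q$. Its DZ product moment varies continuously from $1/4$ at $q=1/2$ to $1$ as $q\to0$. On two unlinked loci, $g=h_{1/2}h_q$ is a symmetric sign with no additive part. Its DZ correlation can take any value in $[1/16,1/4)$.

Now let $f=\pm1$ indicate a homozygous genotype of probability $1/2$. Its DZ correlation lies in $(1/4,1/2)$. For $q'\ne1/2$ close to $1/2$, the symmetric sign $\tilde g=fh_{q'}$ has a nonzero additive part, and its DZ correlation lies in $(1/16,1/4)$. For a suitable $q$, therefore, $g$ and $\tilde g$ have identical twin laws and different additive variances.

**Example 3.** Take either trait from Theorem 4. Append two coordinates per locus, with genetic values $\phi_{l,1}$ and $\phi_{l,2}$ and independent standard Gaussian shared and unique environments. The new coordinates may be mixed by any unknown invertible matrix. Let $F$ be the space of their linear functionals. Then $K\le2L$, $\zeta(F)=0$ and $\kappa=O(L)$. By Theorem 3, $O(L^5)$ pairs estimate the additive variance of the original trait to any fixed accuracy. Without the added coordinates, $\exp(cL^{1/6})$ pairs do not.

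## 5 Conclusions

The confounding of additive, nonadditive and shared environmental effects is a limitation of twin covariances that the full twin distributions can overcome. For finitely many interacting loci, they determine broad-sense heritability under (C1) and (C2). For hierarchical interactions with linearly independent effect curves, third moments and a convex program also recover narrow-sense heritability.

Important restrictions remain. Like FSEM, we assume equal environments and exclude gene–environment correlation and interaction. We treat the Gaussian genetic term as additive, so dominance spread over very many small effects with a common curve can go undetected, as Theorem 4 shows. Theorem 3 has a bias term when the leakage is positive. We do not claim that the exponents $5$ and $1/6$ are optimal. We have not studied numerical performance, and the samples required may exceed those of current imaging studies.

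## 6 Appendix A: Assumptions

**Assumption (C1).** Pairs are independent. Within a pair, $(a_{i1},a_{i2})$, $(\xi_{i1},\xi_{i2})$, $c_i$, $e_{i1}$ and $e_{i2}$ are independent and centered, with finite second moments. The laws of $c_i$ and $e_{ij}$ do not depend on $i$, $j$ or zygosity.

**Assumption (C2).** MZ twins have identical $a$ and $\xi$. For DZ twins:

- The pair $(a_{i1},a_{i2})$ is Gaussian with cross-covariance $\Sigma_a/2$.
- Each score forms a Gaussian pair with correlation $1/2$, independent of all other factors.
- All parental alleles are independent, with frequency $q_l\in(0,1)$ at locus $l$.
- The four meioses are independent of each other and of the alleles. The two meioses of a parent have the same law, which is invariant under exchanging that parent's haplotypes. Dependence between loci within a meiosis is arbitrary.

**Assumption (C3).** Let $\mathbf e_l$ be the $l$th unit multi-index.

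- If $\alpha\in\mathcal K$ and $0\ne\beta\le\alpha$ coordinatewise, then $\beta\in\mathcal K$.
- For every factor $l$, $2\mathbf e_l\in\mathcal K$.
- If $l$ is a locus, $\alpha\in\mathcal K$ and $\alpha_l=1$, then $\alpha+\mathbf e_l\in\mathcal K$.

**Assumption (C4).** If $\sum_\alpha\theta_\alpha b_\alpha$ lies in the range of $\Sigma_a^{1/2}$, then every $\theta_\alpha$ is zero.

REMARKS. Assumption (C3) holds when $g$ is a sum of possibly overlapping modules, each an unrestricted table in its loci and an unrestricted polynomial, of some degree at least two, in its scores. On a grid, (C4) holds for Lebesgue-almost all effect curves if $N_G\ge K+\operatorname{rank}\Sigma_a$, and fails otherwise. Neither condition involves $\Sigma_c$ or $\Sigma_e$. For FSEM itself $L=K=0$, and both are vacuous.

## 7 Appendix B: Proofs

### 7.1 The twin contrasts

Primes denote the DZ co-twin.

**Lemma 1.** *Under (C1) and (C2), $E\{\phi_\alpha(\xi')\mid\xi\}=\rho_\alpha\phi_\alpha(\xi)$, where $\rho_\alpha=1/2$ if $|\alpha|=1$ and $0\le\rho_\alpha\le3/8$ if $|\alpha|\ge2$. Let $\Lambda$ multiply $\phi_\alpha$ by $1-\rho_\alpha$ and linear functionals of $a$ by $1/2$. For $f_k=\langle w_k,G\rangle$, whenever the moments exist,*

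$$W(w_1,w_2)=E(f_1\Lambda f_2),\qquad \Theta(w_1,w_2,w_3)=E(f_1f_2\Lambda f_3).\tag{6}$$

*Proof.* At a locus, let $z_m,z_p$ be the standardized maternal and paternal alleles. Then $\xi_l=(z_m+z_p)/\sqrt2$ and $\phi_{l,2}=z_mz_p$. Let $I_m,I_p$ indicate that the twins inherit the same parental copy. These are independent fair indicators.

Condition on the meioses. The pairs $(\xi_l,\xi_l')$ become independent, the law of $\xi$ is unchanged, and $E\{\phi_{l,k}(\xi_l')\mid\xi_l\}=R_{l,k}\phi_{l,k}(\xi_l)$. At a locus, $R_{l,0}=1$, $R_{l,1}=(I_m+I_p)/2$ and $R_{l,2}=I_mI_p$. For a score, $R_{l,k}=2^{-k}$ by Mehler's formula. Hence $\rho_\alpha=E\prod_lR_{l,\alpha_l}$.

This equals $1/2$ if $|\alpha|=1$, and is at most $1/4$ if some $\alpha_l\ge2$. If two coordinates equal one, it is at most $3/8$, by Cauchy–Schwarz and $ER_{l,1}^2\le3/8$.

Second and third moments add over independent centered summands. The environmental contributions are the same for both zygosities, and $f-E(f'\mid a,\xi)=\Lambda f$. This gives (6). ∎

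In particular, (3) holds and $W\preceq\Sigma_G\preceq2W$.

### 7.2 Proof of Theorem 1

Let $(g_1,g_2)$ be the DZ pair of values of $g$, with characteristic function $\psi_2$. Let $\psi$ be the characteristic function of $g_1$. Near the origin of $H\times H$, the ratio of the DZ to the MZ characteristic function of the curves is

$$e^{\Sigma_a(s,t)/2}\,\psi_2(s,t)/\psi(s+t).$$

If a second model, marked by tildes, has the same twin laws, then near the origin

$$e^{\Sigma_a(s,t)/2}\psi_2(s,t)\tilde\psi(s+t)=e^{\tilde\Sigma_a(s,t)/2}\tilde\psi_2(s,t)\psi(s+t).\tag{7}$$

Fix $(s,t)$ and replace it by $(zs,zt)$. Both sides are entire in $z$, since $g$ and $\tilde g$ are bounded, so the identity holds for all complex $z$. For $z=ix$ with $x\to\infty$, the four characteristic functions are positive with logarithms $O(x)$. Comparing terms of order $x^2$ gives $\Sigma_a=\tilde\Sigma_a$. Now (7) says that

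$$(g_1+\tilde g,\ g_2+\tilde g)\ \overset{d}{=}\ (\tilde g_1+g,\ \tilde g_2+g),\tag{8}$$

where $g$ and $\tilde g$ denote independent draws from the marginal laws.

Project (8) on $w\in H$, keeping the same letters. Let $m_-$ and $m_+$ be the smallest and largest values of $g$. By the exchange symmetry in (C2), DZ twins have positive probability of sharing no parental copy at any locus. Hence every pair of genotypes has positive probability. The difference of the two coordinates on the left of (8) is therefore maximal exactly when $(g_1,g_2)=(m_+,m_-)$. The analogous statement holds on the right.

Condition both sides on this maximal difference. The second coordinates give $m_-+\tilde g\overset d=\tilde m_-+g$. Both $g$ and $\tilde g$ are centered, so they have the same law.

Since $w$ was arbitrary, $\psi=\tilde\psi$. Then (7) gives $\psi_2=\tilde\psi_2$ near the origin, and everywhere by analyticity along lines. Finally,

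$$\Sigma_G=\Sigma_a+\operatorname{cov}g,\qquad \Sigma_c=M_{\rm MZ}-\Sigma_G,\qquad \Sigma_e=\operatorname{cov}y-M_{\rm MZ}.$$

This proves (i).

For (ii), the law of $(g_1,g_2)$ determines the operator $f\mapsto E\{f(g_2)\mid g_1\}$. If $g$ is one-to-one, every function of $\xi$ is a function of $g$. By Lemma 1, the eigenspace for $1/2$ is then exactly the span of the $\xi_l$. Projecting $g$ on this eigenspace gives $\sum_l\xi_lb_{\mathbf e_l}$, whose covariance is $\Sigma_A-\Sigma_a$. ∎

### 7.3 The population program

In this subsection (C1)–(C3) hold, $W$ is positive definite on $F$, and $\zeta(F)=0$. The space $\mathcal V=\{\langle w,G\rangle:w\in F\}$ then contains every $\phi_\alpha$ with $\alpha\in\mathcal K$. Hence

$$\mathcal V=\mathcal A\oplus\operatorname{span}\{\phi_\alpha:\alpha\in\mathcal K\},$$

where $\mathcal A$ consists of linear functionals of $a$. We give $\mathcal V$ the $L^2$ inner product and let $P$ be the orthogonal projection on it. For $f\in\mathcal V$, define the symmetric operator $J_fh=P(fh)$ on $\mathcal V$.

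Because $a$ is Gaussian and independent of $\xi$, $J_fh=0$ if $f$ or $h$ lies in $\mathcal A$. Multiplication by $\phi_\alpha$ is a tensor product of at most $d_0$ univariate multiplications. Each is bounded by a constant on polynomials of degree at most $d_0$. Therefore

$$\|J_{\phi_\alpha}\|\le C,\qquad \|J_f\|_{\rm F}^2=\sum_{\alpha\in\mathcal K}\|J_{\phi_\alpha}f\|^2\le CK\|f\|^2 .\tag{9}$$

Identify $\mathbb R^r$ with $\mathcal V$ through $z\mapsto\Lambda^{1/2}\langle Uz,G\rangle$, which is an isometry by (6). Then $X_*=\Lambda^{-1}$, and the matrix of $\Theta(Uz,U\cdot,U\cdot)$ is

$$\Theta^z=\Lambda^{-1/2}J_f\Lambda^{1/2},\qquad f=\Lambda^{-1/2}z .\tag{10}$$

For symmetric $X$, put $S=\Lambda^{1/2}X\Lambda^{1/2}$ and $[J_f,S]=J_fS-SJ_f$. Then

$$\Theta^zX-X(\Theta^z)^T=\Lambda^{-1/2}[J_f,S]\Lambda^{-1/2}.$$

It follows that $D(X_*)=0$. Since $\Lambda\preceq I$, it also follows that

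$$\|[J_f,S]\|\le D(X)\|f\|\qquad(f\in\mathcal V).\tag{11}$$

**Lemma 2.** *Let $0\preceq X\preceq2I$. For each $\alpha\in\mathcal K$ there is $s_\alpha\in[0,1]$ such that*

$$\|S\phi_\alpha-s_\alpha\phi_\alpha\|\le CD(X).\tag{12}$$

*Moreover,*

$$\|X-X_*\|_{\rm F}\le4\{\operatorname{tr}(X_*-X)+C_0KD(X)\}.\tag{13}$$

*Proof.* Fix a factor $l$ and write $x=\xi_l$. We first express the rank-one projection $x\otimes x$ as a polynomial in the operators $J_f$.

The orthonormal polynomials satisfy

$$x\phi_{l,k}=\gamma_{k+1}\phi_{l,k+1}+\nu_k\phi_{l,k}+\gamma_k\phi_{l,k-1},\qquad \gamma_0=\nu_0=0.\tag{14}$$

For a score, $\gamma_k^2=k$ and $\nu_k=0$. For a locus, the representation in Lemma 1 gives $x^2=1+tx+\phi_{l,2}$ and $x\phi_{l,2}=x+2t\phi_{l,2}$, with $t=Ex^3$. Thus $\gamma_1=\gamma_2=1$ and $\gamma_3=0$.

By (C3), both $x$ and $x^2-1$ lie in $\mathcal V$. Set

$$\Delta=I+J_{x^2-1}-J_x^2,\qquad\text{so that}\qquad\langle f,\Delta h\rangle=\langle(I-P)(xf),(I-P)(xh)\rangle .$$

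For $f\in\mathcal A$ we have $(I-P)(xf)=xf$. By (14) and (C3),

$$(I-P)(x\phi_\alpha)=\mathbf 1(\alpha=\mathbf e_l)+\mathbf 1(\alpha+\mathbf e_l\notin\mathcal K)\,\gamma_{\alpha_l+1}\phi_{\alpha+\mathbf e_l}.$$

These remainders are mutually orthogonal. Hence $\Delta$ is the identity on $\mathcal A$, and each $\phi_\alpha$ is an eigenvector with eigenvalue

$$\mathbf 1(\alpha=\mathbf e_l)+\gamma_{\alpha_l+1}^2\mathbf 1(\alpha+\mathbf e_l\notin\mathcal K)\in\{0,1,\dots,d_0+1\}.$$

For $\alpha=\mathbf e_l$ the eigenvalue is one. For any other $\alpha$ with $\alpha_l\ge1$, it is zero if $l$ is a locus, by (C3). If $l$ is a score, it is zero or at least two. The eigenspace for the eigenvalue one is therefore

$$\mathbb Rx\oplus\mathcal N,\qquad\mathcal N=\mathcal A\oplus\operatorname{span}\{\phi_\alpha:\alpha\in\mathcal K,\ \alpha_l=0,\ \alpha+\mathbf e_l\notin\mathcal K\}.$$

By Lagrange interpolation, the projection $\Pi$ on this eigenspace is a polynomial in $\Delta$ whose coefficients depend only on $d_0$. The operator $J_x$ annihilates $\mathcal N$, and $J_xx=x^2-1$. Consequently

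$$\Pi J_x^2\Pi=\operatorname{var}(x^2)\,x\otimes x,\qquad\operatorname{var}(x^2)\ge1 .$$

By (9), (11) and the product rule for commutators, $\|[x\otimes x,S]\|\le CD(X)$. Applying this commutator to $x$ gives

$$\|Sx-sx\|\le CD(X),\qquad s=\langle x,Sx\rangle .$$

Since $0\preceq S\preceq2\Lambda$ and $\Lambda x=x/2$, we have $s\in[0,1]$.

Now let $\alpha\in\mathcal K$, and choose $l$ with $k=\alpha_l\ge1$. By (14), $\phi_{l,k}=p(J_x)x$ for a polynomial $p$ of bounded degree and coefficients. If $\beta=\alpha-k\mathbf e_l\ne0$, then $\beta\in\mathcal K$ and $\phi_\alpha=J_{\phi_\beta}\phi_{l,k}$. In either case $\phi_\alpha=Qx$ for an operator with $\|Q\|\le C$ and $\|[Q,S]\|\le CD(X)$. This proves (12) with $s_\alpha=s$.

Let $P_0$ be the projection on $\mathcal A$ and put $N_0=P_0(I-S)P_0$. Since $2\Lambda=I$ on $\mathcal A$, we have $N_0\succeq0$. By (12),

$$\|S-I\|_{\rm F}\le2\sum_\alpha(1-s_\alpha)+\operatorname{tr}N_0+CKD(X).$$

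Using (12) again, with $I\preceq\Lambda^{-1}\preceq2I$,

$$\operatorname{tr}(X_*-X)=\operatorname{tr}\{\Lambda^{-1}(I-S)\}\ge\sum_\alpha(1-s_\alpha)+\operatorname{tr}N_0-CKD(X).$$

These inequalities and $\|X-X_*\|_{\rm F}\le2\|S-I\|_{\rm F}$ give (13). ∎

We also need the population form of (5). For $w\in H$, write $\langle w,G\rangle=f+f_0$ with $f=P\langle w,G\rangle$. The remainder $f_0$ is a linear functional of $a$. Under our identification, $v=U^*Ww$ equals $\Lambda^{1/2}f$, and

$$2W(w,w)=2\langle f,\Lambda f\rangle+\|f_0\|^2 .$$

The matrix $X_*$ equals $2$ on additive directions and is at most $8/5$ on nonadditive ones. Thus $\omega(X_*)$ is the projection on the latter, and

$$\Sigma_G(w,w)=2W(w,w)-v^T(2I-X_*)v,\qquad \Sigma_A(w,w)=2W(w,w)-2v^T\omega(X_*)v.\tag{15}$$

### 7.4 Proofs of Theorems 2 and 3

Write $\Theta_U$ for the tensor $\Theta(U\cdot,U\cdot,U\cdot)$. The next lemma is deterministic, so it applies to any estimates of the contrasts.

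**Lemma 3.** *Suppose that (C1)–(C3) hold, $W$ is positive definite on $F$, $\mu\ge C_0\max(K,1)$ and $\Sigma_G(w,w)\le1$. For any symmetric $\widehat W$ and any $\widehat\Theta$, let $E_1=U^*(\widehat W-W)U$ and*

$$\varepsilon=K\zeta(F)+\sqrt{\max(K,1)}\,\|E_1\|_{\rm F}+\|(\widehat\Theta-\Theta)_U\|_{\rm F}+\|U^*(\widehat W-W)w\|+|(\widehat W-W)(w,w)| .$$

*If $\varepsilon$ is below a sufficiently small constant, the procedure is well defined, and $\widehat\Sigma_G(w,w)$ and $\widehat\Sigma_A(w,w)$ have errors at most $C\mu\varepsilon$.*

*Proof.* We first remove the leakage. Let the $w_\alpha$ attain $\zeta=\zeta(F)$, and replace $a$ by

$$a^\circ=a-\sum_\alpha\langle w_\alpha,a\rangle b_\alpha .$$

The new model, marked by $\circ$, satisfies (C1)–(C3) and has zero leakage. It has the same $\Theta$, because $a$ and $a^\circ$ are Gaussian. By Cauchy–Schwarz, $\operatorname{var}\langle u,a-a^\circ\rangle\le\zeta^2\Sigma_G(u,u)$ for every $u$. Since $\Sigma_G\preceq2W$ and $\zeta\le1$,

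$$|(W^\circ-W)(u,u')|\le3\zeta\,W(u,u)^{1/2}W(u',u')^{1/2}.\tag{16}$$

Both $\Sigma_G$ and $\Sigma_A$ change by $2(W^\circ-W)$.

Put $E_2=U^*(W^\circ-W)U$, so that $\|E_2\|\le3\zeta$. For small $\varepsilon$, both $\widehat W$ and $W^\circ$ are positive definite on $F$. The procedure is equivariant under rotations of its basis, so we may take

$$\widehat U=U(I+E_1)^{-1/2},\qquad U^\circ=U(I+E_2)^{-1/2}.$$

Then $\widehat U=U^\circ(I+E'+E'')$, with $\|E'\|\le C\zeta$ and $\|E''\|_{\rm F}\le C\|E_1\|_{\rm F}$.

By (9) and (10), inserting a matrix $E$ in one argument of $\Theta_{U^\circ}$ gives a tensor of norm at most $C\min(K\|E\|,\sqrt K\|E\|_{\rm F})$. Hence

$$\delta:=\|\widehat\Theta_{\widehat U}-\Theta_{U^\circ}\|_{\rm F}\le C\varepsilon .$$

Let $D$ and $X_*$ now refer to the new model. For $0\preceq X\preceq2I$ we have $|\widehat D(X)-D(X)|\le4\delta$. Comparing $\widehat X$ with $X_*$ in (4) gives

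$$\operatorname{tr}(X_*-\widehat X)+\mu D(\widehat X)\le8\mu\delta .$$

By (13), $\|\widehat X-X_*\|_{\rm F}\le32\mu\delta$. A Lipschitz function of symmetric matrices has the same Lipschitz constant in Frobenius norm, so $\|\omega(\widehat X)-\omega(X_*)\|_{\rm F}\le80\mu\delta$.

Finally, $v=(U^\circ)^*W^\circ w$ satisfies $\|v\|^2\le W^\circ(w,w)\le C$. By (16), $\|\widehat B^*w-v\|\le C\varepsilon$. Subtract (15) for the new model from (5), and use (16) to return to the original model. ∎

*Proof of Theorem 2.* If $D(X)=0$, then (12) gives $S\phi_\alpha=s_\alpha\phi_\alpha$ with $s_\alpha\le1$. By symmetry $S$ preserves $\mathcal A$, where it is at most $I$. Thus $S\preceq I$, that is, $X\preceq X_*$. Since $X_*$ is feasible, (i) follows.

For (ii), consider the bounded map

$$w\mapsto\big(\Sigma_a^{1/2}w,\ (\langle w,b_\alpha\rangle)_\alpha\big)\in H\oplus\mathbb R^K .$$

If $(u,\theta)$ is orthogonal to its range, then $\Sigma_a^{1/2}u+\sum_\alpha\theta_\alpha b_\alpha=0$, so $\theta=0$ by (C4). The closure of the range therefore contains $\{0\}\oplus\mathbb R^K$.

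The map vanishes on $\ker W=\ker\Sigma_G$, so the image of $\bigcup_rF_r$ has the same closure. We can thus choose $w_\alpha\in F_r$ with $\Sigma_a(w_\alpha,w_\alpha)\to0$ and with the matrix $(\langle w_\alpha,b_\beta\rangle)$ tending to $I$. Multiplying by the inverse of this matrix shows that $\zeta(F_r)\to0$. If $W$ has finite rank $r$, the range is closed and $\zeta(F_r)=0$.

Apply Lemma 3 with $\widehat W=W$, $\widehat\Theta=\Theta$ and a fixed $\mu$. The outputs converge to $\Sigma_G$ and $\Sigma_A$, and equal them in the finite-rank case. Two models with the same $(W,\Theta)$ can be run with the same $F_r$, a $\mu$ large enough for both, and the same maximizers. Their genetic covariances therefore agree. The environmental covariances follow by subtraction. ∎

*Proof of Theorem 3.* Normalize $E\langle w,y\rangle^4=1$, so that $\Sigma_G(w,w)\le1$. A trait with zero variance is trivial. Finite leakage implies $K\le r$, and $\operatorname{cov}y\succeq W$ implies $r\le\kappa$. Independence of the pairs and Hölder's inequality give

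$$E\|E_1\|_{\rm F}^2\le\frac{C\kappa^2}{n},\qquad E\|(\widehat\Theta-\Theta)_U\|_{\rm F}^2\le\frac{C\kappa^3}{n},\qquad E\|U^*(\widehat W-W)w\|^2\le\frac{C\kappa}{n},$$

and $E|(\widehat M_z-M_z)(w,w)|^2\le C/n$. By Markov's inequality, with probability at least $1-\eta$, both $\varepsilon$ and $|(\widehat M_{\rm MZ}-M_{\rm MZ})(w,w)|$ are at most $C\varepsilon_n$. Lemma 3 completes the proof. ∎

### 7.5 Proof of Theorem 4

*Step 1: two lists of effect sizes.* For a list $\mathbf t$, write $p_j(\mathbf t)=\sum_lt_l^j$. Let $m\ge5$ be odd, and put

$$\tau^2=\eta/m,\qquad N=\lceil64m^4\tau^{-4}\rceil,\qquad\sigma=(\tau\sqrt N)^{-1}\le1/(4m).$$

For $|z|>\sigma$, define

$$\Phi(z)=\exp\Big\{-N\sum_{j\ge4}\frac{(\sigma/z)^j}{j}\Big\}.$$

For $|z|\ge1/(2m)$, the exponent has modulus at most $8N\sigma^4m^4\le1/8$. Hence $|\Phi(z)-1|\le1/4$ there.

Let $T_m$ be the Chebyshev polynomial, and let $Q$ be the polynomial part of the Laurent expansion of $T_m\Phi$ at infinity. For $|x|\ge1/m$,

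$$Q(x)-T_m(x)=T_m(x)\{\Phi(x)-1\}-\frac1{2\pi i}\oint_{|z|=1/(2m)}\frac{T_m(z)\{\Phi(z)-1\}}{x-z}\,dz .$$

On the contour, $|T_m(z)|=|\sin(m\arcsin z)|\le\sinh(\pi/4)<1$. Since $m$ is odd, the points $x_k=\cos(k\pi/m)$, $0\le k\le m$, satisfy $|x_k|\ge1/m$. At these points $T_m(x_k)=(-1)^k$ and $|Q(x_k)-T_m(x_k)|\le1/2$. Thus $Q$, which has degree $m$, has $m$ real roots in $(-1,1)$.

Let $\mathbf v$ list the roots of $Q$ multiplied by $\tau$. Let $\mathbf u$ list the roots of $T_m$ multiplied by $\tau$, followed by $N$ copies of $\tau\sigma=N^{-1/2}$. We have $Q/T_m=\Phi+O(z^{-m-1})$ at infinity, and the squared roots of $T_m$ sum to $m/2$. Taking logarithms and comparing coefficients gives

$$p_j(\mathbf u)=p_j(\mathbf v)\quad(4\le j\le m),\qquad p_2(\mathbf v)=\eta/2,\qquad p_2(\mathbf u)=1+\eta/2 .\tag{17}$$

Every entry of both lists has modulus at most $\tau$.

*Step 2: the models.* On disjoint sets of unlinked loci with frequency $1/2$, let $g_{\rm add}(\mathbf t)=\sum_lt_l\phi_{l,1}$ and $g_{\rm dom}(\mathbf t)=\sum_lt_l\phi_{l,2}$. With $c_i\sim N(0,1)$ and $e_{ij}\sim N(0,\eta)$, consider

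$$y^{(0)}_{ij}=\sqrt3\,g_{\rm add}(\mathbf v)+\sqrt2\,g_{\rm dom}(\mathbf u)+c_i+e_{ij},\qquad y^{(1)}_{ij}=\sqrt3\,g_{\rm add}(\mathbf u)+\sqrt2\,g_{\rm dom}(\mathbf v)+e_{ij}.$$

Both have variance $3+7\eta/2$. Their additive variances are $3\eta/2$ and $3+3\eta/2$, which gives (i). Their MZ and DZ covariances agree, because $2+1=3$ and $2/4+1=3/2$.

At frequency $1/2$, the twin pair of values of $\phi_{l,1}$ is symmetric under a simultaneous change of sign, as is seen by flipping all parental alleles. The same holds for $\phi_{l,2}$, by flipping only the mother's alleles. All odd joint cumulants therefore vanish. By (17), for either zygosity, the two models have the same joint cumulants through order $m$.

*Step 3: total variation.* Each model uses $N+2m\le C_\eta m^6$ loci. The pair of values of a single-locus contrast is bounded. Its log characteristic function is therefore analytic and bounded on a fixed complex neighborhood of the origin.

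By Cauchy's estimates, there is an absolute $r_0>0$ such that the log characteristic functions of a twin pair under the two models differ by at most $C_\eta m^62^{-m}$ on $\{s\in\mathbb R^2:\|s\|\le r_0/\tau\}$. Both characteristic functions are bounded everywhere by $e^{-\eta\|s\|^2/2}$. Since $\eta/\tau^2=m$, Fourier inversion shows that the pair densities differ uniformly by at most $\delta_m=C_\eta e^{-c_1m}$, for some $c_1>0$.

The second moments are bounded. Splitting the integral at a disc of radius $R$ bounds the total variation distance by $\pi R^2\delta_m+C/R^2$. The best $R$ gives $C\sqrt{\delta_m}$. For the whole sample, the distance is at most $C(n_1+n_2)\sqrt{\delta_m}$.

Take the largest odd $m$ with $N+2m\le L$. Then $m\ge c_\eta L^{1/6}$. For small $c$ and large $L$, the distance is below $\eta/2$ whenever $n_1,n_2\le\exp(cL^{1/6})$.

Finally, an arbitrarily small perturbation of the single-locus coefficients makes each $g$ one-to-one. The heritabilities are continuous in these coefficients. So are the sample laws in total variation, because $e_{ij}$ is a nondegenerate Gaussian variable. Both conclusions persist. ∎
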